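\documentclass{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\mS{\mathcal{S}}
\def\mD{\mathcal{D}}
\def\mO{\mathcal{O}}
\def\mC{\mathcal{C}}
\def\rme{{\rm e}}
\def\rmb{{\rm b}}
\def\rmd{\mathsf{d}}
\def\tr{{\rm Tr}}
\def\ph{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Jarzynski-Crooks identity with constraints]{A short proof of the Jarzynski-Crooks identity for Langevin dynamics with moving constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Leli\`evre, Rousset and Stoltz established a Jarzynski-Crooks identity for continuous-time Langevin processes whose reaction coordinate is constrained to follow a given schedule. We give a short proof of this identity in their setting: smooth data, constraints of full rank, finite partition functions, and a projected friction matrix which may be degenerate and position dependent. The proof has two parts. (i) When the friction is removed and the noise is kept, the flow transports the phase space measure for every realization of the noise. Reversing time is then a change of variables. (ii) The friction is restored with Girsanov's formula, and the only part of the resulting density which changes under time reversal is the work. Dirac brackets, co-area formulas and Kolmogorov equations are not used. No regularity of the transition operators and no growth condition are assumed.
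\end{abstract}

\maketitle

\section{Introduction and main results}

Free energy differences measure the relative likelihood of two states of a molecular system, these states being usually described by two values of a reaction coordinate. One way to compute such a difference is to drag the reaction coordinate from one value to the other in a finite time, and to record the work spent. The system is driven out of equilibrium in the process, but the relations of Jarzynski~\cite{Jar97} and Crooks~\cite{Cro99} recover the equilibrium quantity from an exponential average of the work.

When the dragging is done by a mechanical constraint acting on a Langevin dynamics, the corresponding relation is due to Leli\`evre, Rousset and Stoltz~\cite[Theorem~5.3]{LRS12}. Our purpose is to give a simpler proof of this theorem. The other results of~\cite{LRS12}, on numerical schemes and thermodynamic integration, are neither used nor revisited. We first describe the setting, and then explain the argument and its relation to earlier work.

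\subsection{General setting}
\label{sec:setting}

Positions $q$ belong to an open set $\mD \subset \R^d$ (in~\cite{LRS12}, $\mD = \R^{3N}$), and configurations $x=(q,p)$ to $\mO = \mD \times \R^d$. The Hamiltonian is
\[
H(q,p) = \frac12 p^T M^{-1} p + V(q),
\]
with $M$ a constant symmetric positive definite matrix. The potential $V:\mD\to\R$, the reaction coordinate $\xi:\mD\to\R^m$ (with $m<d$), the noise matrix $\sigma:\mD\to\R^{d\times d}$ and the schedule $z:[0,T]\to\R^m$ are smooth. We write $\nabla\xi=(\nabla\xi_1,\dots,\nabla\xi_m) \in \R^{d\times m}$, and assume that $G_M = \nabla\xi^T M^{-1}\nabla\xi$ is invertible on~$\mD$. At inverse temperature $\beta>0$, the friction matrix is $\gamma = \frac\beta2\sigma\sigma^T$. It is allowed to be degenerate, or zero. The projected matrices are
\[
\sigma_P = P_M\sigma, \qquad \gamma_P = P_M\gamma P_M^T = \frac\beta2\sigma_P\sigma_P^T, \qquad \text{where } P_M = {\rm Id} - \nabla\xi\, G_M^{-1}\nabla\xi^T M^{-1}.
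\]
At time $t$, the constrained system lives on
\[
\mS_t = \Big\{ (q,p)\in\mO \ \Big| \ \xi(q) = z(t), \ \ \nabla\xi(q)^T M^{-1}p = \dot z(t) \Big\}.
\]
We denote by $\nu_t$ the phase space measure of $\mS_t$ (see Section~\ref{sec:measures}). For $t \in \{0,T\}$, the canonical distribution is
\[
\mu_t = Z_t^{-1}\rme^{-\beta H}\nu_t, \qquad Z_t = \int_{\mS_t}\rme^{-\beta H}\,d\nu_t,
\]
where it is assumed that $0<Z_t<\infty$. In~\cite{LRS12}, $\mS_t$ and $Z_t$ are written $\Sigma_{\xi,v_\xi}(z(t),\dot z(t))$ and $Z_{z(t),\dot z(t)}$.

\subsection{The switched constrained Langevin dynamics}

The forward process $X_t=(q_t,p_t)$ starts from $X_0\sim\mu_0$ and solves
\begin{equation}
\label{eq:fwd}
\left\{\begin{aligned}
dq_t &= M^{-1}p_t\,dt,\\
dp_t &= -\nabla V(q_t)\,dt - \gamma_P(q_t)M^{-1}p_t\,dt + \sigma_P(q_t)\,dW_t + \nabla\xi(q_t)\,d\lambda_t,\\
\xi(q_t) &= z(t).
\end{aligned}\right.
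\end{equation}
The backward process $X^\rmb_t=(q^\rmb_t,p^\rmb_t)$ starts from $X^\rmb_0\sim\mu_T$ and solves
\begin{equation}
\label{eq:bwd}
\left\{\begin{aligned}
dq^\rmb_t &= -M^{-1}p^\rmb_t\,dt,\\
dp^\rmb_t &= \nabla V(q^\rmb_t)\,dt - \gamma_P(q^\rmb_t)M^{-1}p^\rmb_t\,dt + \sigma_P(q^\rmb_t)\,dW_t + \nabla\xi(q^\rmb_t)\,d\lambda^\rmb_t,\\
\xi(q^\rmb_t) &= z(T-t).
\end{aligned}\right.
\end{equation}
Here $W$ is a standard $d$-dimensional Brownian motion independent of the initial condition, and the Lagrange multipliers $\lambda,\lambda^\rmb$ are continuous $\R^m$-valued semimartingales. The work of the constraining force is
\begin{equation}
\label{eq:work_intro}
\W(X) = \int_0^T \dot z(t)^T d\lambda_t.
\end{equation}

\subsection{The Jarzynski-Crooks relation and its proofs}

Let $\Theta$ denote the reversal of paths, $(\Theta y)_t = y_{T-t}$. When both processes are defined on the whole of $[0,T]$, as is implicit in~\cite{LRS12}, the identity to be proved reads
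\begin{equation}
\label{eq:JC_intro}
Z_0\,\E\Big(\ph(X)\,\rme^{-\beta\W(X)}\Big) = Z_T\,\E\Big(\ph(\Theta X^\rmb)\Big)
\end{equation}
for every bounded measurable path functional $\ph$.

The proof in~\cite{LRS12} is carried out on generators. These are first expressed with the Dirac bracket. A nonequilibrium detailed balance condition is then checked, using co-area and divergence formulas in phase space and a rule for differentiating integrals over~$\mS_t$ which rests on Jacobi's identity. Finally, this condition is integrated in time by means of the Kolmogorov equations. The last step requires smooth transition operators. This property is assumed there, with a reference to the overdamped case treated in~\cite{LRS07}. Kolmogorov equations are also the tool of the later work~\cite{HSZ18} on fluctuation theorems for diffusions, while the sampling method of~\cite{SCGLS25} relies on a discrete-in-time version of~\eqref{eq:JC_intro}. We argue instead on trajectories, in two steps.

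\underline{The first step} is to remove the friction while keeping the noise. The equations can then be solved for each continuous noise path by the change of variables of Doss and Sussmann~\cite{Dos77,Sus78}. For a frozen noise, the random force depends only on time and position, and we show that such a force cannot change the phase space measure, even though the constraints move (Lemma~\ref{l:liouville}). It follows that the frictionless processes started from $\nu_0$ and $\nu_T$ are time reversals of each other (Proposition~\ref{p:reversal}). This is the role played by Liouville's theorem in~\cite{Jar97}. The evolution of the phase space volume under Langevin flows is known in the absence of constraints, see~\cite{MT03} and~\cite[Theorem~2.5]{KT21}. For fixed constraints, symplecticity is known for deterministic dynamics and for noises deriving from potentials, see~\cite{LS94,BO09}, and we eliminate the constraining force in the same classical way.

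\underline{The second step} is to restore the friction by Girsanov's formula. It\^o's formula for $H$ shows that the two densities have the form $\rme^{A\pm\beta\W/2}$, where $A$ is invariant under~$\Theta$ (Lemma~\ref{l:density}), and~\eqref{eq:JC_intro} follows. Comparing a process and its reversal through a reversible reference is a standard idea in the theory of fluctuation relations, see~\cite{LS99}, and~\cite{MNV03,JPS17} for unconstrained systems with inertia. The computation closest to ours is~\cite[Lemma~IV.1]{BJMS06}, for a one-dimensional overdamped dynamics with Brownian motion as the reference. Ratios of path probabilities also appear in~\cite{NSTS26}, for a particle on an evolving manifold. What we add is the choice of a reference adapted to moving constraints, with an elementary proof of its reversal property.

The only results quoted without proof are the basic theory of ordinary and stochastic differential equations with locally Lipschitz coefficients, It\^o's formula, and Girsanov's theorem for a bounded drift. Both steps are local, so that the proof also covers processes which may explode (see Theorem~\ref{th:JC}).

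\subsection{Organization of the paper}

Section~\ref{sec:prelim} eliminates the Lagrange multipliers and recalls the definition of $\nu_t$. The two steps are carried out in Sections~\ref{sec:frictionless} and~\ref{sec:JC}. The localization of Girsanov's formula is written out in Section~\ref{sec:appendix}.

\section{Preliminaries}
\label{sec:prelim}

We fix some conventions in Section~\ref{sec:notation}, put the dynamics in explicit form in Section~\ref{sec:constraints}, and define the phase space measures in Section~\ref{sec:measures}.

\subsection{Notation}
\label{sec:notation}

We write $v = M^{-1}p$ and $n=d-m$. The vector ${\rm Hess}(\xi)(v,v)\in\R^m$ has components $v^T\nabla^2\xi_k\,v$. The path space $\mC = C([0,T],\mO)$ carries the uniform topology and its Borel sets. Differential equations are solved on their maximal interval of existence in~$\mO$, and a solution is said to \emph{explode} if it is not defined on all of $[0,T]$. By convention, \emph{exploding trajectories contribute zero to all expectations}.

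\subsection{Constraints}
\label{sec:constraints}

Define on $\mO$ the smooth functions
\[
\ell_t = G_M^{-1}\Big(\ddot z(t) + \nabla\xi^T M^{-1}\nabla V - {\rm Hess}(\xi)(v,v)\Big),
\]
and
\[
b_t = \begin{pmatrix} v \\ -\nabla V + \nabla\xi\,\ell_t\end{pmatrix},
\qquad
B = \begin{pmatrix} 0 \\ \sigma_P \end{pmatrix},
\qquad
h = -\frac\beta2\,\sigma_P^T v.
\]
The friction force is $-\gamma_P v = \sigma_P h$. Since $\nabla\xi^T M^{-1}\sigma_P = 0$, the first two lines of~\eqref{eq:fwd} give
\begin{equation}
\label{eq:twice}
\frac{d}{dt}\big(\xi - z(t)\big) = \nabla\xi^T v - \dot z(t),
\qquad
d\big(\nabla\xi^T v - \dot z(t)\big) = G_M\,(d\lambda_t - \ell_t\,dt).
\end{equation}
There is no It\^o correction because $q_t$ is of class $C^1$. For an initial condition in $\mS_0$, the constraint is therefore equivalent to $d\lambda_t = \ell_t(X_t)\,dt$, and it implies $X_t\in\mS_t$. In the same way, the first two lines of~\eqref{eq:bwd} give
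\[
d\big(\nabla\xi^T v - \dot z(T-t)\big) = G_M\,(d\lambda^\rmb_t + \ell_{T-t}\,dt),
\]
so that $d\lambda_t^\rmb = -\ell_{T-t}(X^\rmb_t)\,dt$ and $X^\rmb_t\in\mS_{T-t}$. The two dynamics are thus
\begin{align}
dX_t &= b_t(X_t)\,dt + B(X_t)\big(h(X_t)\,dt + dW_t\big), \label{eq:X}\\
dX^\rmb_t &= -b_{T-t}(X^\rmb_t)\,dt + B(X^\rmb_t)\big(h(X^\rmb_t)\,dt + dW_t\big). \label{eq:Xb}
\end{align}
The work~\eqref{eq:work_intro} is the value at $X$ of the continuous path functional
\[
\W(y) = \int_0^T \dot z(t)^T\ell_t(y_t)\,dt, \qquad y\in\mC.
\]
We also record that
\begin{equation}
\label{eq:power}
\nabla H^T b_t = v^T\nabla\xi\,\ell_t = \dot z(t)^T\ell_t \qquad\text{on } \mS_t.
\end{equation}

\subsection{Phase space measures}
\label{sec:measures}

Since $\nabla\xi$ has rank $m$, the set $\mS_t$ is a submanifold of dimension $2n$. We denote the exterior derivative by $\rmd$, and the canonical two-form of $\R^{2d}$ by $\omega = \sum_{i} \rmd q_i\wedge\rmd p_i$. As in~\cite[Section~2.3]{LRS12}, $\nu_t$ is the measure on $\mS_t$ which gives to a basis $(e_1,\dots,e_{2n})$ of tangent vectors the volume
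\begin{equation}
\label{eq:nu}
\Big|\det\big(\omega(e_i,e_j)\big)_{i,j}\Big|^{1/2} = \frac{1}{n!}\,\big|\omega^n(e_1,\dots,e_{2n})\big|.
\end{equation}
Here $\omega^n$ is the $n$-th exterior power of $\omega$. Both sides are the absolute value of the Pfaffian of the matrix $(\omega(e_i,e_j))_{i,j}$.

\section{Frictionless dynamics and time reversal}
\label{sec:frictionless}

This section deals with the equations obtained by deleting $h$ from~\eqref{eq:X}-\eqref{eq:Xb}:
\begin{equation}
\label{eq:Y}
dY_t = b_t(Y_t)\,dt + B(Y_t)\,dW_t,
\qquad
dY^\rmb_t = -b_{T-t}(Y^\rmb_t)\,dt + B(Y^\rmb_t)\,dW_t.
\end{equation}
We solve them path by path in Section~\ref{sec:pathwise}, prove a Liouville theorem in Section~\ref{sec:liouville}, and reverse time in Section~\ref{sec:reversal}.

\subsection{Pathwise solutions}
\label{sec:pathwise}

Let $w:[0,T]\to\R^d$ be continuous. We call a continuous path $y=(q,p)$, with $q$ of class $C^1$, a \emph{$w$-solution} if, for all $s\leq t$,
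\begin{equation}
\label{eq:wsol}
y_t - y_s = \int_s^t b_r(y_r)\,dr + \Big[B(q_r)w_r\Big]_{r=s}^{r=t} - \int_s^t \Big(\frac{d}{dr}B(q_r)\Big)w_r\,dr.
\end{equation}
This condition is unchanged when a constant is added to $w$. By integration by parts, $Y$ is almost surely a $W$-solution on its interval of existence. In the variables $q$ and $u = p-\sigma_P(q)w_t$, Equation~\eqref{eq:wsol} is the ordinary differential equation
\begin{equation}
\label{eq:ode}
\dot q = v, \qquad \dot u = -\nabla V(q) + \nabla\xi(q)\,\ell_t(q,p) - \sum_{j=1}^d v_j\,\partial_j\sigma_P(q)\,w_t,
\end{equation}
where $p=u+\sigma_P(q)w_t$ and $v=M^{-1}p$. Its right-hand side is a smooth function of $(t,q,u,w_t)$. The standard theorems on dependence on data~\cite[Chapters~II and~V]{Har02}, applied to~\eqref{eq:ode} and to its linearization, give the following.
\begin{enumerate}[(a)]
\item A $w$-solution is determined by its value at any one time. The map $\Phi^w:y_0\mapsto y_T$ is a diffeomorphism between two open subsets of~$\mO$.
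\item The set of pairs $(y_0,w)$ for which the solution does not explode is open, for the uniform topology on~$w$. On this set, the path $y\in\mC$ and the differential of $\Phi^w$ at $y_0$ depend continuously on $(y_0,w)$.
\end{enumerate}
Along a $w$-solution defined on $[0,T]$, the function $t\mapsto\xi(q_t)-z(t)$ is affine. For smooth~$w$ this is the computation~\eqref{eq:twice} with $d\lambda_t=\ell_t\,dt$, and the general case follows from~(b). Now $y_t\in\mS_t$ means that this function and its derivative vanish at~$t$. Hence:
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item If a $w$-solution on $[0,T]$ satisfies $y_t\in\mS_t$ for one $t$, it does so for all~$t$.
\end{enumerate}
\emph{Backward $w$-solutions} are defined by replacing $b_r$ with $-b_{T-r}$ in~\eqref{eq:wsol}. The above applies to them as well, with $Y^\rmb$ and $\mS_{T-t}$ in place of $Y$ and $\mS_t$.

\subsection{Transport of the phase space measure}
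\label{sec:liouville}

Let $D_0^w$ be the intersection of $\mS_0$ with the domain of $\Phi^w$, and $D_T^w$ the intersection of $\mS_T$ with its range. By~(a) and~(c), $\Phi^w$ restricts to a diffeomorphism between these open subsets of $\mS_0$ and~$\mS_T$. The next lemma contains all the geometry we need.

\begin{lemma}[Liouville theorem]
\label{l:liouville}
For every continuous $w$, the map $\Phi^w:D_0^w\to D_T^w$ sends the restriction of $\nu_0$ to the restriction of $\nu_T$.
\end{lemma}

\begin{proof}
In view of~\eqref{eq:nu}, it suffices to show that $(\Phi^w)^*\omega^n=\omega^n$ on the tangent space to $\mS_0$ at each point of $D^w_0$. By~(b), this equality passes to uniform limits in $w$, so we may assume that $w$ is smooth. Then
\[
\dot q = M^{-1}p, \qquad \dot p = f(t,q) + \nabla\xi(q)\,\ell_t, \qquad\text{with } f(t,q) = -\nabla V(q)+\sigma_P(q)\dot w_t.
\]
Consider the solution $(q,p)$ at time $t$ as a function of the initial condition in $D_0^w$. Then $\rmd q_i$, $\rmd p_i$ and $\omega_t=\sum_i \rmd q_i\wedge\rmd p_i$ are time dependent forms on $D_0^w$, and the claim is that $\omega_T^n=\omega_0^n$. Since $\xi(q)=z(t)$ does not depend on the initial condition,
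\begin{equation}
\label{eq:relations}
\nabla\xi(q)^T\rmd q = 0.
\end{equation}
In particular $\dot p^T\rmd q = f^T\rmd q$. Using also the symmetry of $M^{-1}$, we get
\[
\partial_t\omega_t
= \sum_{i,j}(M^{-1})_{ij}\,\rmd p_j\wedge\rmd p_i - \rmd\big(\dot p^T\rmd q\big)
= -\rmd\big(f^T\rmd q\big)
= \sum_{i,j}\partial_{q_j}f_i\ \rmd q_i\wedge\rmd q_j.
\]
Therefore each term in the expansion of $\partial_t(\omega_t^n) = n\,(\partial_t\omega_t)\wedge\omega_t^{n-1}$ contains $n+1$ factors taken among $\rmd q_1,\dots,\rmd q_d$. By the $m$ independent relations~\eqref{eq:relations}, these forms span at each point a space of dimension at most $d-m=n$. Each term thus vanishes, and $\omega_t^n$ does not depend on~$t$.
\end{proof}

Note that $f$ need not be a gradient, so that $\Phi^w$ is in general not symplectic.

\subsection{Time reversal}
\label{sec:reversal}

Write $\E_x$ for the expectation when the initial condition is~$x$. We define two $\sigma$-finite measures on $\mC$ by starting the frictionless processes from the phase space measures: for measurable $\ph\geq0$,
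\[
\int\ph\,dR = \int_{\mS_0}\E_x\big(\ph(Y)\big)\,\nu_0(dx),
\qquad
\int\ph\,dR^\rmb = \int_{\mS_T}\E_x\big(\ph(Y^\rmb)\big)\,\nu_T(dx).
\]

\begin{proposition}
\label{p:reversal}
The image of $R^\rmb$ under $\Theta$ is $R$.
\end{proposition}

\begin{proof}
Denote by $y^{x,w}$ and $y^{\rmb,x,w}$ the $w$-solution and the backward $w$-solution starting from~$x$, and set $\widehat w_t = w_{T-t}-w_T$. The substitution $r\to T-r$ in~\eqref{eq:wsol} shows that $y\in\mC$ is a $w$-solution if and only if $\Theta y$ is a backward $\widehat w$-solution. Consequently, $D_T^w$ is exactly the set of $x'\in\mS_T$ for which $y^{\rmb,x',\widehat w}$ does not explode, and $y^{x,w}=\Theta y^{\rmb,x',\widehat w}$ when $x'=\Phi^w(x)$. By Lemma~\ref{l:liouville}, for measurable $\ph\geq0$,
\[
\int_{D_0^w}\ph\big(y^{x,w}\big)\,\nu_0(dx) = \int_{D_T^w}\ph\big(\Theta y^{\rmb,x',\widehat w}\big)\,\nu_T(dx').
\]
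We integrate this equality with respect to the Wiener measure, which is invariant under $w\mapsto\widehat w$. The integrands are jointly measurable by~(b), and Tonelli's theorem gives $\int\ph\,dR=\int\ph\circ\Theta\,dR^\rmb$.
\end{proof}

\section{Jarzynski-Crooks identity}
\label{sec:JC}

We now return to the dynamics with friction. We state the theorem and its immediate consequences, and then deduce it from a formula for the laws of $X$ and~$X^\rmb$.

\begin{theorem}[Jarzynski-Crooks identity]
\label{th:JC}
Under the assumptions of Section~\ref{sec:setting}, let $X$ solve~\eqref{eq:fwd} with $X_0\sim\mu_0$, and let $X^\rmb$ solve~\eqref{eq:bwd} with $X_0^\rmb\sim\mu_T$. Then, for every measurable $\ph:\mC\to\R$ which is nonnegative or bounded,
\begin{equation}
\label{eq:JC}
Z_0\,\E\Big(\ph(X)\,\rme^{-\beta\W(X)}\Big) = Z_T\,\E\Big(\ph(\Theta X^\rmb)\Big),
\end{equation}
where exploding trajectories, if there are any, contribute zero.
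\end{theorem}

When the processes do not explode, this is~\cite[Theorem~5.3]{LRS12}, where the identity is written as an equality of two ratios. The Hamiltonian case $\sigma=0$ is included. Taking $\ph=1$ gives
\[
\E\Big(\rme^{-\beta\W(X)}\Big) = \frac{Z_T}{Z_0}\ \mathbb{P}\big(X^\rmb\text{ does not explode}\big).
\]
The exponential average of the work thus yields the free energy difference $-\beta^{-1}\ln(Z_T/Z_0)$ precisely when the backward process almost surely does not explode. Corrections of this kind are known in physics under the name of absolute irreversibility~\cite{MFU14}.

The proof uses the path functional
\[
A(y) = -\frac\beta2\big(H(y_0)+H(y_T)\big) + \frac12\int_0^T\Big(\tr\big(\gamma_PM^{-1}\big)-|h|^2\Big)(y_t)\,dt,
\]
which satisfies $A\circ\Theta=A$.

\begin{lemma}
\label{l:density}
For every measurable $\ph\geq0$ on $\mC$,
\begin{align}
Z_0\,\E\big(\ph(X)\big) &= \int\ph\ \rme^{A+\frac\beta2\W}\,dR, \label{eq:dens_f}\\
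Z_T\,\E\big(\ph(X^\rmb)\big) &= \int\ph\ \rme^{A-\frac\beta2\W\circ\Theta}\,dR^\rmb. \label{eq:dens_b}
\end{align}
\end{lemma}

\begin{proof}
The equations for $X$ and $Y$ differ by the drift $Bh$. Girsanov's formula (Lemma~\ref{l:girsanov} in the Appendix), integrated against $Z_0\mu_0=\rme^{-\beta H}\nu_0$, gives
\[
Z_0\,\E\big(\ph(X)\big) = \int_{\mS_0}\E_x\big(\ph(Y)\,\rme^{L}\big)\,\nu_0(dx),
\]
with
\[
L = -\beta H(Y_0)+\int_0^Th(Y_t)^TdW_t-\frac12\int_0^T|h(Y_t)|^2\,dt.
\]
On the event where $Y$ does not explode, $Y_t\in\mS_t$ for all $t$ by~(c). Since $\nabla H^TB=-\frac2\beta h^T$, It\^o's formula and~\eqref{eq:power} give on this event
\[
H(Y_T)-H(Y_0) = \W(Y) - \frac2\beta\int_0^Th(Y_t)^TdW_t + \frac1\beta\int_0^T\tr\big(\gamma_PM^{-1}\big)(Y_t)\,dt.
\]
Eliminating the stochastic integral, we find $L=A(Y)+\frac\beta2\W(Y)$, which is~\eqref{eq:dens_f}.

For the backward processes, $b_t$ and $\mS_t$ are replaced by $-b_{T-t}$ and $\mS_{T-t}$, while $B$ and $h$ are unchanged. The only effect on It\^o's formula is that $\W(Y)$ becomes
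\[
-\int_0^T\dot z(T-t)^T\ell_{T-t}(Y^\rmb_t)\,dt = -\W(\Theta Y^\rmb).
\]
This gives~\eqref{eq:dens_b}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:JC}]
Let $\ph\geq0$. We use~\eqref{eq:dens_b} together with $A=A\circ\Theta$, then Proposition~\ref{p:reversal}, and finally~\eqref{eq:dens_f}:
\begin{align*}
Z_T\,\E\big(\ph(\Theta X^\rmb)\big)
&= \int\Big(\ph\,\rme^{A-\frac\beta2\W}\Big)\circ\Theta\ dR^\rmb\\
&= \int\ph\,\rme^{A-\frac\beta2\W}\,dR
= Z_0\,\E\Big(\ph(X)\,\rme^{-\beta\W(X)}\Big).
\end{align*}
For bounded $\ph$, apply this to its positive and negative parts, for which both sides are finite.
\end{proof}

\section{Appendix: Some technical results}
\label{sec:appendix}

The form of Girsanov's formula used above needs no integrability condition. This is well known, see~\cite[Section~3.7]{McK69}, or~\cite[Theorem~1]{DH06} for nonexploding processes. We include the proof for completeness.

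\begin{lemma}
\label{l:girsanov}
Let $a:[0,T]\times\mO\to\R^{2d}$, $B:\mO\to\R^{2d\times d}$ and $h:\mO\to\R^d$ be smooth. Let $X$ and $Y$ be the maximal solutions of
\[
dX_t=a_t(X_t)\,dt+B(X_t)\big(h(X_t)\,dt+dW_t\big),\qquad dY_t=a_t(Y_t)\,dt+B(Y_t)\,dW_t,
\]
with $X_0=Y_0=x \in \mO$. Then, for every measurable $\ph\geq0$ on $\mC$, with the convention of Section~\ref{sec:notation},
\[
\E_x\big(\ph(X)\big)=\E_x\left(\ph(Y)\exp\Big(\int_0^Th(Y_t)^TdW_t-\frac12\int_0^T|h(Y_t)|^2\,dt\Big)\right).
\]
\end{lemma}

\begin{proof}
Every path in $\mC$ has a compact range. By monotone convergence, we may therefore assume that $\ph$ vanishes on all paths not contained in some compact set $K\subset\mO$. Multiply $a$, $B$ and $h$ by a smooth function with compact support in $\mO$, equal to $1$ on a neighborhood of~$K$. By pathwise uniqueness, $X$ and $Y$ are unchanged until they leave this neighborhood, so that neither side of the formula is modified. The coefficients are now bounded and Lipschitz. For a bounded adapted drift, Girsanov's theorem~\cite[Section~3.5]{KS91} states that the exponential is the density of a probability under which $W_t-\int_0^th(Y_s)\,ds$ is a Brownian motion. Under this probability $Y$ solves the equation for $X$, and uniqueness in law concludes the proof.
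\end{proof}

\begin{remark}[Less regular noise matrices]
The square root of a smooth degenerate matrix $\gamma$ may be only locally Lipschitz. Theorem~\ref{th:JC} extends to locally Lipschitz~$\sigma$ with the same cut-off. Indeed, the two sides of~\eqref{eq:JC} define measures on $\mC$ which are finite on the set of paths contained in any compact $K\subset\mO$. It is thus enough to consider bounded continuous $\ph$ vanishing outside such a set, and then $\ph\,\rme^{-\beta\W}$ is bounded and continuous too. Take smooth matrices $\sigma^k$ converging locally uniformly to~$\sigma$. After the cut-off, the coefficients of~\eqref{eq:X}-\eqref{eq:Xb} converge uniformly to Lipschitz limits. By Doob's inequality and Gronwall's lemma, the solutions converge in $L^2$ for the uniform norm on $[0,T]$. Since $\mu_0$, $\mu_T$, $Z_0$, $Z_T$ and $\W$ do not depend on~$\sigma$, the identity~\eqref{eq:JC} passes to the limit.
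\end{remark}

\end{document}
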